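# Block Coordinate Gradient Descent without a Barrier: Gauss-Southwell versus Gauss-Seidel

Claude

*Autonomous unpublished manuscript*

**Abstract**

The block coordinate gradient descent (BCGD) method of Yun, Tseng, and Toh minimizes the sum of a separable convex function and a smooth convex function with open domain. In covariance selection the iterates avoid the boundary of this domain because $-\log\det X$ is infinite there. We ask what happens when only the gradient becomes infinite, as it does for the von Neumann entropy.

Consider smooth parts $\operatorname{tr}\phi(X)+\langle S,X\rangle$ on the positive definite cone, with a bounded level set and Armijo stepsizes. Under the Gauss-Southwell-$q$ rule, all cluster points are optimal, for every instance and every admissible scaling, if and only if $\phi'(0+)=-\infty$. Under the Gauss-Seidel rule, the same is true if and only if $\phi(0+)=\infty$. The Gauss-Southwell convergence theorem extends to all essentially smooth convex functions if the separable part has bounded domain or consists of Lipschitz penalties and fixed entries.

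The Gauss-Seidel rule also fails in the form used in practice. For $\phi(t)=t\log t-t$, and for $\phi(t)=-t^p/p$ with $1/2\le p<1$, we construct strongly convex problems on $10\times10$ matrices for which cyclic row updates, with entrywise scaling and limited minimization stepsizes, converge to a singular, nonoptimal matrix. This occurs from some starting point for a pure completion problem, and from an open set of feasible starting points for a problem in which two free entries are penalized.

**Key words.** Block coordinate gradient descent, essential smoothness, Gauss-Seidel rule, Gauss-Southwell rule, global convergence, jamming, von Neumann entropy

## 1 Introduction

Covariance selection, in both its primal and dual forms, is an instance of

$$\min_X\ F(X):=f(X)+P(X),\qquad P(X)=\sum_{i,j}P_{ij}(X_{ij}).\tag{1}$$

Here each $P_{ij}$ is proper, convex, and lower semicontinuous (lsc). The function $f$ is convex and continuously differentiable on an open convex set $\Omega$ of matrices, and equals $\infty$ elsewhere. The main examples are spectral:

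$$f(X)=\operatorname{tr}\phi(X)+\langle S,X\rangle,\qquad\Omega=\mathcal S^n_{++},\tag{2}$$

where $\phi$ is convex and continuously differentiable on $(0,\infty)$. Such an $f$ is convex, with $\nabla f(X)=\phi'(X)+S$ [6]. Covariance selection uses $\phi(t)=-\log t$. Other choices lead to nearness problems for Bregman matrix divergences [4], notably $\phi(t)=t\log t-t$ (von Neumann) and $\phi(t)=-t^p/p$ with $0<p<1$ (Tsallis).

We call $f$ a *barrier* if $f(X)\to\infty$ whenever $X\in\Omega$ approaches a boundary point of $\Omega$. We call it *steep*, or essentially smooth [9, Section 26], if $\|\nabla f(X)\|\to\infty$ in the same situation. Every barrier is steep. The function (2) is a barrier exactly when $\phi(0+)=\infty$, and steep exactly when $\phi'(0+)=-\infty$. Thus the von Neumann and Tsallis functions are steep but are not barriers. Steepness already keeps the solution, and the result of every exact line search, inside $\Omega$. It is natural to expect that it also suffices for the convergence of coordinate descent.

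The existing theory does not decide this. Tseng and Yun [13] proved convergence of coordinate gradient descent, under both Gauss-Seidel and Gauss-Southwell rules, when $f$ is smooth on an open set containing $\operatorname{dom}P$. Yun, Tseng, and Toh [15] extended the Gauss-Seidel version to (1). Their line search starts from a trial point in $\Omega$, and their convergence theorem assumes that the corresponding trial stepsizes are bounded away from zero. For a barrier with a bounded level set this can always be arranged. Otherwise it is a hypothesis about the unknown trajectory. Luo and Tseng [7] also work with a barrier. For full gradient steps, Salzo [10, Section 4] uses conditions that keep the level set away from the boundary, and Sato [11] assumes that $f$ blows up there.

Several failures of descent methods are known. Powell's cycling example [8] is nonconvex. Bolte and Pauwels [3] gave a smooth convex function on which coordinate descent does not converge, although all cluster points are optimal. Wolfe [14] showed that steepest descent can converge to a nonoptimal point of nondifferentiability. Nonsmooth functions can also have coordinatewise minima that are not minima; see [12]. The issue here is whether such a point can attract the iterates from inside $\Omega$, against an unbounded gradient.

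In this paper, we show that the answer depends on how the blocks are selected. Throughout, the initial level set is bounded and the scalings are uniformly positive definite and bounded.

- With the Gauss-Southwell-$q$ rule and Armijo stepsizes, steepness suffices for (2) with any separable $P$, and for general $f$ with two broad classes of $P$ (Theorem 3.1). This includes the variable metric proximal gradient method.
- With the Gauss-Seidel rule and the same stepsizes, every steep $\phi$ with $\phi(0+)<\infty$ admits an instance and a sequence of scalings for which the method fails (Theorem 4.1). We obtain an exact condition on $\phi$ for each rule (Corollary 4.1).
- For the von Neumann function, and the Tsallis functions with $p\ge1/2$, failure occurs with the blocks, scaling, and stepsize rule implemented in [15] (Theorem 5.1).

The counterexamples do not contradict [15]. They show that its hypothesis on trial stepsizes can be impossible to meet. The closing section of [15] raises the use of Gauss-Southwell rules as a question of efficiency. Without a barrier, the choice of rule can decide whether the method solves the problem at all.

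Section 2 recalls the method. Section 3 treats the Gauss-Southwell rule, Sections 4 and 5 contain the counterexamples, and Section 6 lists what remains open.

In our notation, matrices lie in $\Re^{m\times n}$ or in the space $\mathcal S^n$ of symmetric matrices, with the Frobenius inner product and norm. The positive definite cone is $\mathcal S^n_{++}$, and $\mathcal N$ is the set of all index pairs. In $\mathcal S^n$, index sets are symmetric and $P_{ij}=P_{ji}$. We say that $P$ *fixes* an entry if $P_{ij}$ is the indicator function of a point. The identity mapping is $\mathcal I$, the lsc hull of $f$ is $\bar f$, and $\operatorname{mid}$ denotes the median of three numbers. The letters $c,C$ denote positive constants that may change from line to line.

## 2 Block Coordinate Gradient Descent Method

For $X\in\operatorname{dom}F$, $\mathcal J\subseteq\mathcal N$, and a self-adjoint positive definite mapping $\mathcal H$, let

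$$q_{\mathcal H}(X;\mathcal J):=\min_D\Big\{\langle\nabla f(X),D\rangle+\tfrac12\langle D,\mathcal H(D)\rangle+P(X+D)-P(X)\ \Big|\ D_{ij}=0\ \ \forall(i,j)\notin\mathcal J\Big\},\tag{3}$$

and let $D_{\mathcal H}(X;\mathcal J)$ be the minimizer.

**BCGD method [15]:** Start from $X^0\in\operatorname{dom}F$. At iteration $k$:

1. Select a block $\mathcal J^k$ and a scaling $\mathcal H^k$.
2. Compute $D^k=D_{\mathcal H^k}(X^k;\mathcal J^k)$.
3. Select a stepsize $\alpha^k$ and put $X^{k+1}=X^k+\alpha^kD^k$.

We write $G^k=\nabla f(X^k)$ and $\Delta^k=\langle G^k,D^k\rangle+P(X^k+D^k)-P(X^k)$.

**Armijo rule:** Given $\beta,\sigma\in(0,1)$, take the largest $\alpha^k\in\{1,\beta,\beta^2,\dots\}$ such that

$$F(X^k+\alpha^kD^k)\le F(X^k)+\sigma\alpha^k\Delta^k.\tag{4}$$

Trial points outside $\Omega$ are rejected because $F=\infty$ there. The *limited minimization rule* instead minimizes $F(X^k+\alpha D^k)$ over $0\le\alpha\le1$.

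The *Gauss-Seidel rule* requires that, for some $T$, any $T$ consecutive blocks cover $\mathcal N$. The two choices proposed in [15] run cyclically through the *rows* $\mathcal R_j$ or the *hooks* $\mathcal L_j$, $j=1,\dots,n$, where

$$\mathcal R_j=\{(i,j),(j,i)\mid i\le n\},\qquad\mathcal L_j=\{(i,j),(j,i)\mid i\le j\}.$$

The *Gauss-Southwell-$q$ rule* [13] requires, for a fixed $\upsilon\in(0,1]$, that

$$q_{\mathcal I}(X^k;\mathcal J^k)\le\upsilon\,q_{\mathcal I}(X^k;\mathcal N).\tag{5}$$

The quantity $q_{\mathcal I}(X;\mathcal J)$ is a sum of nonpositive terms, one for each entry in $\mathcal J$. Hence the best row, or the best hook, satisfies (5) with $\upsilon=1/n$. Given $G^k$, it is found by solving $O(n^2)$ scalar problems.

**Assumption 1** *The eigenvalues of every $\mathcal H^k$ lie in a fixed interval $[\underline\lambda,\bar\lambda]\subset(0,\infty)$.*

**Assumption 2** *The level set $\mathcal X^0=\{X\mid F(X)\le F(X^0)\}$ is bounded.*

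The closure of $\mathcal X^0$ is allowed to meet the boundary of $\Omega$. The first lemma collects standard estimates.

**Lemma 2.1** *Under Assumptions 1 and 2, with either stepsize rule, the following hold.*

(a) $-\Delta^k\ge\underline\lambda\|D^k\|^2$.

(b) *If (5) holds, then $\Delta^k\le\upsilon\min\{1,1/\bar\lambda\}\,q_{\mathcal I}(X^k;\mathcal N)$.*

(c) *Both $f$ and $P$ are bounded on $\mathcal X^0$. If $\{G^k\}$ is bounded, then so is $\{D^k\}$.*

**Proof.** Part (a) follows from [15, Lemma 2.1]. For (b), let $t=\min\{1,1/\bar\lambda\}$ and use $tD_{\mathcal I}(X^k;\mathcal J^k)$ as a test direction in (3). Convexity of $P$ gives
$$\Delta^k\le q_{\mathcal H^k}(X^k;\mathcal J^k)\le t\,q_{\mathcal I}(X^k;\mathcal J^k).$$
For (c), both $f$ and $P$ have affine minorants, and their sum is bounded above on $\mathcal X^0$. If $\{G^k\}$ is bounded, then $-\Delta^k\le C(1+\|D^k\|)$, and (a) applies. ∎

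We say that the method *jams* if its iterates converge to a boundary point of $\Omega$. For steep $f$, this implies that even the optimal value is missed.

**Lemma 2.2** *If $f$ is steep and points $X^k\in\operatorname{dom}F$ converge to a boundary point $\bar X$ of $\Omega$, then $\liminf_kF(X^k)>\inf F$.*

**Proof.** The lower limit is at least $\bar f(\bar X)+P(\bar X)$, which we may assume is finite. The segment $(\bar X,X^0]$ lies in $\Omega$. Along it, the slope of $\bar f$ at $\bar X$ is $-\infty$ [9, Lemma 26.2], while that of $P$ is at most $P(X^0)-P(\bar X)$. Hence $F<\bar f(\bar X)+P(\bar X)$ somewhere on the segment. ∎

## 3 Global Convergence under the Gauss-Southwell Rule

In this section we show that the rule (5) prevents jamming. The first two conditions below cover the covariance selection problems of [15] with the loss changed to (2), and the last two allow a general loss.

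- **C1** $f$ has the form (2).
- **C2** $\operatorname{dom}P$ is bounded.
- **C3** Each $P_{ij}$ either is Lipschitz continuous on $\Re$ or fixes its entry.

When $D^k\ne0$, let $\theta_k=-\Delta^k/\|D^k\|$ be the predicted descent per unit length. The next lemma shows that it grows with the gradient.

**Lemma 3.1** *Under Assumptions 1 and 2 and the rules (4) and (5), we have $\theta_k\ge c\|G^k\|^{1/2}$ whenever $\|G^k\|$ is sufficiently large. Under C2 or C3, the lower bound improves to $c\|G^k\|$.*

**Proof.** Take a closed ball of radius $r$ about $X^0$ inside $\Omega$. By convexity and Lemma 2.1(c),

$$r\|G^k\|\le f\Big(X^0+r\frac{G^k}{\|G^k\|}\Big)-f(X^k)+\langle G^k,X^k-X^0\rangle\le C+\langle G^k,X^k-X^0\rangle.\tag{6}$$

Testing (3) with $D=X^0-X^k$ gives $q_{\mathcal I}(X^k;\mathcal N)\le C-r\|G^k\|$. By Lemma 2.1(b), $-\Delta^k\ge c\|G^k\|$ when $\|G^k\|$ is large. Lemma 2.1(a) gives $\theta_k\ge(-\underline\lambda\Delta^k)^{1/2}$, which proves the first claim.

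Under C2 the directions $D^k$ are bounded, and the second claim follows. Under C3, let $\tilde G^k$ be $G^k$ with its fixed entries replaced by zero. Since $X^k-X^0$ vanishes on those entries, (6) gives $\|G^k\|\le C(1+\|\tilde G^k\|)$. Testing (3) with $D=-\tilde G^k$ gives
$$q_{\mathcal I}(X^k;\mathcal N)\le-\tfrac12\|\tilde G^k\|^2+C\|\tilde G^k\|.$$
Thus $-\Delta^k\ge c\|G^k\|^2$ for large $\|G^k\|$, and again $\theta_k\ge c\|G^k\|$. ∎

**Theorem 3.1** *Suppose that $f$ is steep and that one of C1, C2, C3 holds. Let $\{X^k\}$ be generated by the BCGD method under Assumptions 1 and 2, with the Armijo rule and the rule (5). Then the following results hold.*

(a) *The iterates lie in a compact subset of $\Omega$.*

(b) *$F(X^k)\downarrow\inf F$, and every cluster point of $\{X^k\}$ minimizes $F$.*

(c) *If $f$ has a continuous positive definite Hessian on $\Omega$, then $F(X^k)$ converges Q-linearly.*

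**Proof.** If some $D^k=0$, then $q_{\mathcal I}(X^k;\mathcal N)=0$, so $X^k$ is optimal and the sequence is constant from there on. Assume this never happens. Put
$$F_\infty=\lim_kF(X^k),\qquad\epsilon_k=F(X^k)-F_\infty,\qquad s_k=\|X^{k+1}-X^k\|>0.$$
Then (4) reads

$$\epsilon_k-\epsilon_{k+1}\ge\sigma\theta_ks_k.\tag{7}$$

(a) Suppose that a boundary point $\bar X$ of $\Omega$ is a cluster point. We begin with a trapping argument of the kind used in [1]. By steepness and Lemma 3.1, there is $r>0$ such that $\sigma\theta_k\ge1$ whenever $\|X^k-\bar X\|\le r$. The quantity $\|X^k-\bar X\|+\epsilon_k$ is at most $r$ for some $k$, and by (7) it is nonincreasing from then on. Consequently $\ell_k:=\sum_{j\ge k}s_j$ is finite, $X^k\to\bar X$, and $\theta_k\to\infty$. Summing (7) gives

$$\epsilon_k/\ell_k\ge\sigma\inf_{j\ge k}\theta_j\to\infty.\tag{8}$$

Let $r_k=\|X^k-\bar X\|\le\ell_k$. We claim that

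$$\epsilon_k=o(\theta_kr_k).\tag{9}$$

Lower semicontinuity gives $F_\infty\ge\bar f(\bar X)+P(\bar X)$, so both terms on the right are finite. If a convex function $\psi$ of one variable is finite at $\bar t$, comparison with a chord gives

$$\psi(t)-\psi(\bar t)\le C|t-\bar t|\quad\text{for all }t\in\operatorname{dom}\psi\text{ near }\bar t.\tag{10}$$

Applied to each $P_{ij}$, this yields $P(X^k)-P(\bar X)\le Cr_k$. It remains to bound $f(X^k)-\bar f(\bar X)$ from above.

Under C1, apply (10) to $\phi$, extended by $\phi(0)=\phi(0+)$, at each eigenvalue of $\bar X$. Eigenvalues are Lipschitz continuous, so $f(X^k)-\bar f(\bar X)\le Cr_k$. This proves (9).

Under C2 or C3, take any subsequence along which $V^k=(X^k-\bar X)/r_k$ converges to some $V$, and fix an index $j$ in it. For large $k$, the point $Y^k=\bar X+r_kV^j$ lies on the segment $(\bar X,X^j]$. Hence $Y^k\in\Omega$ and $f(Y^k)\le\bar f(\bar X)+C_jr_k$, with $C_j$ independent of $k$. The gradient inequality at $X^k$ now gives
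$$f(X^k)-\bar f(\bar X)\le C_jr_k+\|G^k\|\,r_k\|V^k-V^j\|.$$
Divide by $\|G^k\|r_k$, and let first $k$ and then $j$ tend to infinity along the subsequence. The upper limit of the quotient is at most zero. Every subsequence has a further subsequence of this kind, and $\|G^k\|\le C\theta_k$ by Lemma 3.1. Thus (9) holds again.

By (9), $\sigma\theta_k\ge\epsilon_k/\ell_k$ for large $k$. Substitution in (7) gives
$$\epsilon_{k+1}\le\epsilon_k(1-s_k/\ell_k)=\epsilon_k\ell_{k+1}/\ell_k.$$
So $\epsilon_k/\ell_k$ is eventually nonincreasing, which contradicts (8).

(b) By (a) and Lemma 2.1(c), $\{D^k\}$ is bounded. Uniform continuity of $\nabla f$ near the iterates and convexity of $P$ give

$$F(X^k+\alpha D^k)-F(X^k)\le\alpha\Delta^k+o(\alpha)\quad\text{as }\alpha\downarrow0,\text{ uniformly in }k.\tag{11}$$

For each $\delta>0$, the stepsizes are therefore bounded away from zero over the iterations with $\Delta^k\le-\delta$. By (4) there are only finitely many such iterations. Hence $\Delta^k\to0$ and $q_{\mathcal I}(X^k;\mathcal N)\to0$. For $Y\in\operatorname{dom}F$ and $t\in(0,1]$, convexity gives

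$$q_{\mathcal I}(X^k;\mathcal N)\le t\big(F(Y)-F(X^k)\big)+\tfrac12t^2\|Y-X^k\|^2.\tag{12}$$

Letting $k\to\infty$, dividing by $t$, and letting $t\downarrow0$, we obtain $F_\infty\le F(Y)$. Cluster points lie in $\Omega$, where $F$ is lsc, so they are optimal.

(c) The error term in (11) is now at most $C\alpha^2\|D^k\|^2$, so Lemma 2.1(a) gives $\inf_k\alpha^k>0$. The function $f$ is strongly convex on the closed convex hull of the iterates, so $\|X^k-X^*\|^2\le C\epsilon_k$ for the minimizer $X^*$. Taking $Y=X^*$ and a small fixed $t$ in (12) gives $\Delta^k\le-c\epsilon_k$. The claim follows from (4). ∎

## 4 Necessity of a Barrier under the Gauss-Seidel Rule

We now keep the Armijo rule and change the selection of blocks. The construction runs alternating minimization backwards into a corner of the cone. Two extra variables supply the required descent.

**Theorem 4.1** *Suppose that $\phi'(0+)=-\infty$ and $\phi(0+)<\infty$, and let $\beta,\sigma\in(0,1)$. There are an instance of (1), (2) with $n=7$ in which $P$ only fixes entries, a point $X^0$ satisfying Assumption 2, a partition of $\mathcal N$ into two blocks, and scalings satisfying Assumption 1, such that the BCGD method with alternating blocks and the Armijo rule jams.*

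**Proof.** Let $A$ be the adjacency matrix of the 5-cycle, $B$ that of its complement, and $\omega=(\sqrt5-1)/2$. The circulant matrix $Z(a,b)=\mathbf1\mathbf1^T+aA+bB$ has eigenvalues
$$\lambda_0=5+2a+2b,\qquad\lambda_1=\omega a-b/\omega,\qquad\lambda_2=\omega b-a/\omega,$$
the last two with multiplicity two. Note that $\lambda_1+\lambda_2=-(a+b)$. Define $\Theta=\operatorname{tr}\phi(Z)$ on the triangle
$$\mathcal T=\{(a,b)\mid\lambda_1>0,\ \lambda_2>0,\ \lambda_1+\lambda_2<\eta\}.$$
Then
$$\partial_a\Theta=2\phi'(\lambda_0)+2\omega\phi'(\lambda_1)-2\phi'(\lambda_2)/\omega,$$
and $\partial_b\Theta$ is obtained by exchanging $\lambda_1$ and $\lambda_2$. For small $\eta$, steepness gives

$$\partial_a\Theta+\partial_b\Theta=4\phi'(\lambda_0)-2\phi'(\lambda_1)-2\phi'(\lambda_2)>\frac2{1-\beta}\quad\text{on }\mathcal T.\tag{13}$$

*The backward path.* Fix a negative $b$ close to zero. As $a$ increases from the side $\lambda_1=0$ to the side $\lambda_2=0$, the derivative $\partial_a\Theta$ runs from $-\infty$ to $\infty$. Start at a point where it vanishes. There $\partial_b\Theta>0$ by (13), while $\partial_b\Theta\to-\infty$ as $\lambda_2\downarrow0$. We can therefore increase $a$ until $\partial_b\Theta=0$. By symmetry we can next increase $b$ until $\partial_a\Theta=0$, and so on.

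Let $t_k>0$ be the length of the $k$th move, and $\delta_k$ the resulting change in $\Theta$. Convexity gives $\delta_k\ge0$. The path stays in $\mathcal T$ and has $\sum_kt_k\le\eta$, so it converges. Its limit is not in $\mathcal T$, since both partial derivatives would vanish there, contrary to (13). Thus $Z$ converges to a singular matrix. Moreover, $\sum_k\delta_k$ is at most the oscillation of $\Theta$ on $\mathcal T$. This oscillation tends to zero with $\eta$ because $\phi(0+)$ is finite.

*The instance.* Let $P$ fix the first five diagonal entries at one, and the off-diagonal entries of the last two rows and columns at zero. Let $S=\operatorname{diag}(0,0,0,0,0,\gamma,\gamma)$, where $\chi(w):=\phi(w)+\gamma w$ satisfies $\chi'(1)=2$. All level sets are bounded. Our iterates will have the form $Z(a,b)\oplus w_1\oplus w_2$, on which
$$F=\Theta(a,b)+\chi(w_1)+\chi(w_2).$$
The first block consists of the edges of the cycle and the entry $(6,6)$. The second is its complement.

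Choose $r\in(0,1/4]$ with $\chi'(1-r)\ge1+\sigma$. Then take $\eta$ so small that

$$\sum_k\Big(t_k+\frac{\delta_k}{1-\sigma}\Big)\le r.\tag{14}$$

We start at the beginning of the path with $w_1=w_2=1$.

*The stepsizes.* Consider a move from $(a,b)$ to $(a+t,b)$ that raises $\Theta$ by $\delta$. Moves in $b$ are treated in the same way. We accompany the move by a decrease of $w=w_1$ by an amount $d$. The Armijo test for $\alpha$ times this displacement is $\Gamma_d(\alpha)\le0$, where
$$\Gamma_d(\alpha)=\Theta(a+\alpha t,b)-\Theta(a,b)+\chi(w-\alpha d)-\chi(w)+\sigma\alpha\chi'(w)d,$$
with value $\infty$ at infeasible points. While $1-r\le w-d\le w\le1$, we have $\Gamma_d(1)\le\delta-(1-\sigma)d$.

Take the least $d\ge t$ for which $\Gamma_d(1)\le0$. By induction using (14), it satisfies $d\le\max\{t,\delta/(1-\sigma)\}$, and $w$ stays in $[1-r,1]$. We claim that

$$\Gamma_d(\alpha)>0\quad\text{for all }\alpha\ge1/\beta.\tag{15}$$

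If $d>t$, then $\Gamma_d(0)=\Gamma_d(1)=0$ and $\Gamma_d'(0)<0$, so (15) follows from convexity. If $d=t$, then convexity and (13) give
$$\Gamma_d(\alpha)\ge(\alpha-1)t\,\partial_a\Theta(a+t,b)-2\alpha t>0.$$

*The scalings.* The displacement $E=tA\oplus(-d)\oplus0$ has $\|E\|\le\sqrt{11}\,d<1$. Choose an integer $j\ge0$ so that $D=\beta^{-j}E$ has norm in $(\beta,1]$. Since $\phi'(Z)$ is circulant and $\partial_a\Theta=0$, the gradient vanishes on the edges of the cycle. Its restriction to the block is therefore $G=\chi'(w)e_6e_6^T$, and
$$1\le\|G\|\le2,\qquad-\langle G,D\rangle\ge\beta/4.$$
Define, by the BFGS formula,
$$\mathcal H(Y)=Y-\frac{\langle D,Y\rangle}{\|D\|^2}D-\frac{\langle G,Y\rangle}{\langle G,D\rangle}G.$$
This mapping is positive definite and depends continuously on $(G,D)$. The bounds just obtained confine $(G,D)$ to a compact set, so Assumption 1 holds. Since $\mathcal H(D)=-G$, the solution of (3) is $D$. By (15), the Armijo rule returns $\beta^j$, so the method takes exactly the step $E$. The iterates thus converge to a singular matrix. ∎

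Fix $\beta$ and $\sigma$. Call a selection rule *safe for $\phi$* if every cluster point minimizes $F$ in every run of the BCGD method that uses this rule and the Armijo rule, on any instance of (1), (2), under Assumptions 1 and 2.

**Corollary 4.1** *The Gauss-Southwell-$q$ rule is safe for $\phi$ if and only if $\phi'(0+)=-\infty$. The Gauss-Seidel rule is safe for $\phi$ if and only if $\phi(0+)=\infty$.*

**Proof.** If $\phi'(0+)$ is finite, take $n=1$, $P=0$, and $S>-\phi'(0+)$. The level sets are bounded and $F$ has no minimizer, so neither rule is safe. By Theorems 3.1 and 4.1, it remains to treat the Gauss-Seidel rule when $\phi(0+)=\infty$.

In that case $\mathcal X^0$ is a compact subset of $\Omega$, and $\{D^k\}$ is bounded. Hence the first trial stepsize that gives a point of $\Omega$ is bounded away from zero. Under this condition, Assumption 1, bounded stepsizes, and the Gauss-Seidel rule, [15, Theorem 3.1(c)] states that every cluster point is stationary. Stationary points are optimal by convexity. ∎

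## 5 Row Updates for the von Neumann and Tsallis Entropies

The scalings in Theorem 4.1 were chosen to cause failure. In this section we consider the method as implemented in [15, Section 6.1]. We call a run *standard* if it cycles through the rows, or through the hooks, in the order $1,\dots,n$, uses the limited minimization rule, and has entrywise scalings
$$\mathcal H^k(D)=(H^k_{ij}D_{ij})_{ij},\qquad\underline\lambda\le H^k_{ij}=H^k_{ji}\le\bar\lambda.$$

**Theorem 5.1** *Let $\phi(t)=t\log t-t$, or $\phi(t)=-t^p/p$ with $1/2\le p<1$. There are two instances of (1), (2) with $n=10$, in which $P$ fixes all entries except six off-diagonal pairs, with the following properties for any $0<\underline\lambda\le\bar\lambda$.*

(a) *In the first, the six pairs are not penalized. If $H^k=H(X^k)$ for a continuous function $H$, then the standard run jams from some $X^0\in\operatorname{dom}F$.*

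(b) *In the second, two of the six pairs carry a continuously differentiable convex penalty. There is a nonempty subset of $\operatorname{dom}F$, open relative to $\operatorname{dom}P$, from which every standard run jams.*

Part (a) covers constant scalings and the clipped scaling built from the diagonal of $(X^k)^{-1}$ in [15]. In both instances $F$ is strongly convex with bounded domain. By Theorem 3.1, the Gauss-Southwell-$q$ rule with Armijo stepsizes solves them at a linear rate from every feasible starting point.

### 5.1 The instances

Let $M=11/10$ and $\nu=1/(3+M)$, and consider the orthonormal vectors
$$z=\sqrt\nu\,(0,1,1,\sqrt M,-1)^T,\qquad w=(0,2,-3,0,-1)^T/\sqrt{14}.$$
For $\tau\in(0,1)$, put $K=I-zz^T-(1-\tau)ww^T$ and
$$Z(a,b,x,u)=K+a\,e_3e_3^T-b\,e_4e_4^T+x(e_1e_2^T+e_2e_1^T)+u(e_1e_5^T+e_5e_1^T).$$
The eigenvalues of $K$ are $0,\tau,1,1,1$. Let $\lambda(a,b,x,u)$ be the smallest eigenvalue of $Z$, which is a concave function. Let $h(a,b,x,u)$ be the sum of $\phi$ over the other four eigenvalues. Both functions are analytic near the origin [5, Chapter II]. We write
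$$y=a-Mb,\qquad\xi=x-u,\qquad g(u)=(\partial_uh)(0,0,u,u).$$

**Lemma 5.1** (a) *We always have $\lambda\le\nu y$. Near the origin, if $a,b=O(\varepsilon)$ and $\xi=O(\sqrt\varepsilon)$, then*

$$\begin{aligned}
\lambda&=\nu y-\kappa(u)\xi^2+O(\varepsilon^{3/2}),\\
\partial_x\lambda&=-2\kappa(u)\xi+O(\varepsilon),&\partial_u\lambda&=2\kappa(u)\xi+O(\varepsilon),\\
\partial_a\lambda&=\nu+O(\sqrt\varepsilon),&\partial_b\lambda&=-M\nu+O(\sqrt\varepsilon),
\end{aligned}\tag{16}$$

*where $\kappa$ is analytic and $\kappa(0)=\nu$.*

(b) *We have $\partial_xh(0)=\partial_uh(0)=0$. There is a $\tau$ with $g'(0)=0$, and a $\tau$ with $g'(0)<0$.*

**Proof.** (a) The inequality follows from $z^TZz=\nu y$. Next, $Z(0,0,x,u)z=\sqrt\nu\,\xi e_1$. Thus on the line $a=b=\xi=0$, near the origin, $\lambda=0$ with eigenvector $z$. The gradient of $\lambda$ on this line is therefore $(\nu,-M\nu,0,0)$. Since $Ke_1=e_1$, the second-order perturbation formula gives $\partial_x^2\lambda(0)=-2\nu$. Taylor expansion in $(a,b,\xi)$ about the line proves (16).

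(b) Conjugation by $I-2e_1e_1^T$ shows that $h$ is even in $(x,u)$, which gives the first claim. Let $v=e_2+e_5$, so that $Z(0,0,u,u)=K+u(e_1v^T+ve_1^T)$. Then
$$g(u)=2e_5^T\phi'\big(Z(0,0,u,u)\big)e_1,$$
where the matrix function is taken on the invariant subspace $z^\perp$. Put $\Phi(\tau)=(\phi'(1)-\phi'(\tau))/(1-\tau)$. The divided difference formula for the derivative of a matrix function [2, Theorem V.3.3] gives
$$g'(0)=2e_5^T\big[\phi''(1)v+(\Phi(\tau)-\phi''(1))ww^Tv\big]=\frac{15\phi''(1)-\Phi(\tau)}7.$$
The continuous function $\Phi$ tends to $\phi''(1)>0$ as $\tau\uparrow1$, and to $\infty$ as $\tau\downarrow0$. ∎

For Theorem 5.1(a), choose $\tau$ with $g'(0)=0$ and put $R=0$. For Theorem 5.1(b), choose $\tau$ with $g'(0)<0$. In that case let $R$ be a convex function on $\Re$, with Lipschitz continuous derivative, such that $R'=-g$ near zero.

With $\hat e_1,\dots,\hat e_{10}$ the standard basis of $\Re^{10}$, let
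$$U_1=\Big[\hat e_1,\ \hat e_2,\ \tfrac{\hat e_3+\hat e_4}{\sqrt2},\ \tfrac{\hat e_8-\hat e_9}{\sqrt2},\ \hat e_5\Big],\qquad U_2=\Big[\hat e_6,\ \hat e_7,\ \tfrac{\hat e_8+\hat e_9}{\sqrt2},\ \tfrac{\hat e_3-\hat e_4}{\sqrt2},\ \hat e_{10}\Big],$$
$$X=U_1Z(a,b,x_1,u_1)U_1^T+U_2Z(b,a,x_2,u_2)U_2^T.$$
The matrix $[U_1\ U_2]$ is orthogonal. Each variable changes exactly one symmetric pair of entries of $X$, with coefficient one:

| variable | $x_1$ | $a$ | $u_1$ | $x_2$ | $b$ | $u_2$ |
|---|---|---|---|---|---|---|
| entry | $(1,2)$ | $(3,4)$ | $(1,5)$ | $(6,7)$ | $(8,9)$ | $(6,10)$ |

Let $P$ fix all other entries and equal $R(u_1)+R(u_2)$ on its domain. Choose $S$ so that $\langle S,X\rangle=-\gamma(x_1+x_2)$, where $\gamma\ge1$ is specified below. Subscripts 1 and 2 will refer to the two copies of $Z$. In particular, $y_1=a-Mb$ and $y_2=b-Ma$. Near the origin,

$$F=\sum_{i=1}^2\big[\phi(\lambda_i)+h_i-\gamma x_i+R(u_i)\big].\tag{17}$$

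We put
$$\varepsilon=y_1+y_2=-(a+b)/10,\qquad\mu=-\phi'.$$
If $X\succ0$, then $y_1,y_2>0$, and so $a,b=O(\varepsilon)$. Also, $\mu$ is decreasing, $\mu(0+)=\infty$, and $0<\mu(t)\le t^{-1/2}$ on $(0,1)$.

The mechanism can be read from $\lambda_i\approx\nu(y_i-\xi_i^2)$. The linear term drives $x_1$ forward until $\lambda_1$ almost vanishes. The update of $a$ then raises $y_1$, at a larger cost to $y_2$. Finally $u_1$ catches up with $x_1$. The same happens in the other copy, and each sweep leaves $\varepsilon$ smaller.

### 5.2 Analysis of one sweep

For small $r>0$, call a feasible point *admissible* if

$$\varepsilon\le r,\qquad|u_i|\le r,\qquad\tfrac12\le y_2/y_1\le2,\qquad\xi_i^2\le\varepsilon/\mu(r)\qquad(i=1,2).\tag{18}$$

It is convenient to analyze a *corrected sweep*. At its start, compute

$$\rho_i=g(u_i)+R'(u_i)-\operatorname{mid}\{-\sqrt\varepsilon,\ g(u_i)+R'(u_i),\ \sqrt\varepsilon\}.\tag{19}$$

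Then perform ten standard iterations, except that iterations 5 and 10 minimize $F-\rho_iu_i$ exactly over $u_i$, for $i=1$ and $i=2$ respectively. The corrections will vanish on the trajectories used in Theorem 5.1.

**Lemma 5.2** *There are $\gamma,c,C$, depending only on $\phi$, $\tau$, and $R$, such that the following holds for any $\underline\lambda,\bar\lambda$ and all sufficiently small $r$. A corrected sweep from an admissible point ends at a point, marked by $+$, that satisfies the last two conditions of (18) and*
$$\varepsilon^+\le\varepsilon-c\varepsilon^{11/10}.$$
*No variable moves by more than $C\sqrt\varepsilon$ during the sweep. If $\rho_1=\rho_2=0$, the sweep is a standard one.*

**Proof.** Here $\varepsilon$ denotes its value at the start of the sweep. Constants in $O(\cdot)$ depend only on $\phi$, $\tau$, and $R$. The symbol $o(\cdot)$ refers to $r\to0$, uniformly over admissible points, for fixed $\gamma,\underline\lambda,\bar\lambda$. In analyzing iterations 1 to 5, we use only that initially

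$$y_i\ge\varepsilon/6,\qquad y_1+y_2\le\varepsilon,\qquad\xi_i=o(\sqrt\varepsilon),\qquad u_i=o(1).\tag{20}$$

*The line searches.* Two kinds of lines will occur. On a line in the direction of $a$, the conditions $y_1,y_2>0$ limit the change in $a$ to $\varepsilon$. The other lines lie in the $(x_1,u_1)$-plane, and their directions satisfy $|\dot u_1|\le|\dot\xi_1|$. We will have $y_1\le\varepsilon$ on them, so (16) gives $\lambda_1<0$ at $\xi_1=\pm2\sqrt\varepsilon$. The feasible interval of such a line therefore has $|\xi_1|<2\sqrt\varepsilon$. Thus (16) and (17) hold on the whole of each feasible interval, and every move is $O(\sqrt\varepsilon)$.

Parametrize a line by arc length. The second derivative of $\phi(\lambda_i)$ is
$$\phi''(\lambda_i)\dot\lambda_i^2-\mu(\lambda_i)\ddot\lambda_i,$$
and both terms are nonnegative. On lines of the first kind, $|\dot\lambda_1|\ge c$. On lines of the second kind, $\ddot\lambda_1=-2\nu\dot\xi_1^2+o(1)\le-c$. Since $\lambda_1\le r$, the second derivative of $F$ tends to infinity, uniformly on these intervals, as $r\to0$.

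On the other hand, optimality in (3) gives $|F'(X;D)|\le(\bar\lambda+L)\|D\|^2$, where $L$ is the Lipschitz constant of $R'$. The minimizer on the interval exists by steepness, and for small $r$ these estimates place it at a stepsize of at most one. Hence every limited minimization is an exact minimization on its line. This proves the last assertion of the lemma.

*Iteration 1.* The first hook contains no free entry. The first row contains $x_1$ and $u_1$. By (16) and (20), $\lambda_1\ge c\varepsilon$, so $\mu(\lambda_1)=O(\varepsilon^{-1/2})$. Therefore
$$\partial_{x_1}F=-\gamma+o(1),\qquad\partial_{u_1}F=o(1).$$
Since the scaling is entrywise, the $u_1$-component of the direction is $o(1)$ times its $x_1$-component. The line is of the second kind.

*Iteration 2.* Exact minimization in $x_1$ gives $\mu(\lambda_1)|\partial_x\lambda|=\gamma+o(1)$. By (16), $\mu(\lambda_1)\ge c\gamma/\sqrt\varepsilon$. Hence

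$$\lambda_1=O(\gamma^{-2}\varepsilon)\quad\text{(Tsallis)},\qquad\lambda_1\le e^{-c/\sqrt\varepsilon}\quad\text{(von Neumann)}.\tag{21}$$

*Iterations 3 and 4.* One of these minimizes $F$ in $a$, and the other does nothing. Let $t$ be the change in $a$. By (16) and (20), the new eigenvalues are

$$\tilde\lambda_1=\lambda_1+(\nu+o(1))t,\qquad\tilde\lambda_2=\nu(y_2-Mt)+o(\varepsilon).\tag{22}$$

With $c_0=(\partial_ah(0)+\partial_bh(0))/\nu$, the equation $\partial_aF=0$ becomes

$$\mu(\tilde\lambda_1)=\big(M+O(\sqrt\varepsilon)\big)\mu(\tilde\lambda_2)+c_0+o(1).\tag{23}$$

In the Tsallis case, (23) gives $\tilde\lambda_2=(M^{1/(1-p)}+o(1))\tilde\lambda_1$. Together with (21) and (22), this yields

$$t=\big(\vartheta+O(\gamma^{-2})+o(1)\big)y_2,\qquad\vartheta=\frac1{M+M^{1/(1-p)}}\le\frac1{2.31}.\tag{24}$$

In the von Neumann case, (23) first gives $\tilde\lambda_1=o(\tilde\lambda_2)$. Thus $t=o(\varepsilon)$ and $\tilde\lambda_2=(\nu+o(1))y_2$. Since $\sqrt\varepsilon\log\varepsilon\to0$, exponentiating (23) gives $\tilde\lambda_1=(e^{-c_0}+o(1))(\nu y_2)^M$. By (21) and (22),

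$$t=(\vartheta+o(1))\,y_2^M,\qquad\vartheta=e^{-c_0}\nu^{M-1}.\tag{25}$$

In both cases, for large $\gamma$ and small $r$,

$$c\varepsilon^{11/10}\le t\le\frac{y_2}{2M}.\tag{26}$$

The pair $(y_1,y_2)$ has become $(y_1+t,\ y_2-Mt)$.

*Iteration 5.* At the new point,
$$\mu(\lambda_1)\big(2\kappa(u_1)\xi_1+O(\varepsilon)\big)=\partial_uh+R'(u_1)-\rho_1.$$
Here $\partial_uh=g(u_1)+O(\sqrt\varepsilon)$, and $u_1$ has moved by $O(\sqrt\varepsilon)$ since $\rho_1$ was computed. By (19), the right side is $O(\sqrt\varepsilon)$. Using $\mu(\lambda_1)\ge\mu(r)$ and $\sqrt\varepsilon\le1/\mu(r)$, we obtain

$$\xi_1=O\big(\sqrt\varepsilon/\mu(r)\big).\tag{27}$$

*Iterations 6 to 10.* At an admissible point $y_i\ge\varepsilon/3$. So (26) and (27) show that (20) holds again after iteration 5. The second half of the sweep is the first with the copies exchanged. It increases $b$ by an amount $t'$ satisfying (24) or (25), and (26), with $y_1+t$ in place of $y_2$. It ends with (27) for $\xi_2$.

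It follows that
$$\varepsilon^+=\varepsilon-(t+t')/10\in[\varepsilon/2,\ \varepsilon-c\varepsilon^{11/10}],$$
and that $(\xi_i^+)^2\le\varepsilon^+/\mu(r)$ for small $r$.

*The ratio $\varrho=y_2/y_1$.* In the Tsallis case, without the error terms in (24), the sweep would map $\varrho$ to
$$\frac{\varrho}{1+\vartheta\varrho}+\frac{\vartheta}{1-M\vartheta}.$$
This map is increasing. Its value at $1/2$ exceeds $1/2$, and its value at $2$ is below $2$ because $(2+4M)\vartheta<3$. It therefore sends $[1/2,2]$ into a compact subset of $(1/2,2)$. For large $\gamma$ and small $r$, the true ratio stays in $[1/2,2]$ as well.

In the von Neumann case, $\varrho$ changes by $o(1)$, so it can cross $2$ only if initially $\varrho\ge3/2$. But then $2y_1-y_2$ changes by $3.1t-3.2t'$, which is positive by (25). The crossing is impossible. The bound $\varrho\ge1/2$ follows in the same way. ∎

### 5.3 Proof of Theorem 5.1

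Fix $\gamma$ and $r$ as in Lemma 5.2. Run corrected sweeps from an admissible point with $|u_i^0|\le r/2$, and let $\varepsilon_l,u^l$ be the values at the start of sweep $l$. As long as the sweeps start at admissible points,

$$\sum_{j\ge l}\sqrt{\varepsilon_j}\le C\sum_{j\ge l}(\varepsilon_j-\varepsilon_{j+1})\varepsilon_j^{-3/5}\le C\int_0^{\varepsilon_l}s^{-3/5}\,ds\le C\varepsilon_l^{2/5}.\tag{28}$$

If $\varepsilon_0$ is small enough, the total movement of each $u_i$ is thus at most $r/2$. By induction every sweep starts at an admissible point. Moreover, $\varepsilon_l\to0$ uniformly over these starting points, and $u^l$ converges to a limit $\bar u$ with

$$|u_i^l-\bar u_i|\le C\varepsilon_l^{2/5}.\tag{29}$$

All iterates converge to the matrix with $a=b=0$ and $x_i=u_i=\bar u_i$, which is singular. It remains to remove the corrections.

For part (b), $g+R'=0$ on $[-r,r]$ when $r$ is small, so every correction is zero. The starting points that satisfy the above requirements strictly form a nonempty relatively open set.

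For part (a), fix $a=b=-5\varepsilon_0$ and $\xi_1=\xi_2=0$, and let $u^0$ range over $Q=[-r/2,r/2]^2$. These points are admissible by (16). Each corrected sweep depends continuously on its starting point. Indeed, the directions in rows 1 and 6 are continuous and nonzero, all other lines have fixed directions, and each line minimizer is continuous by the implicit function theorem.

By (29), $\bar u$ is a uniform limit of continuous functions of $u^0$. The continuous map $u^0\mapsto u^0-\bar u(u^0)$ sends $Q$ into itself. By Brouwer's theorem it has a fixed point, at which $\bar u=0$. Since $g(0)=g'(0)=0$, (29) gives, along this trajectory,
$$|g(u_i^l)|\le C|u_i^l|^2\le C\varepsilon_l^{4/5}\le\sqrt{\varepsilon_l},$$
provided $\varepsilon_0$ was chosen small enough. All corrections (19) vanish, so the run is standard. ∎

**Remark 1** With hooks, the run in part (a) is exact cyclic coordinate minimization in six variables. The objective is strongly convex, real analytic, and steep on a bounded open convex set. Every line minimizer is unique and interior. Nevertheless, by Lemma 2.2, the objective values converge to a number above the minimum.

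## 6 Conclusions

We have determined which spectral losses make the BCGD method with Armijo stepsizes globally convergent for all separable penalties, bounded level sets, and admissible scalings. The Gauss-Southwell-$q$ rule needs the gradient to blow up at the boundary, whereas the Gauss-Seidel rule needs the function itself to do so. In particular, the row-by-row implementation for covariance selection cannot be transferred unchanged to the von Neumann entropy.

Three questions remain open. Theorem 5.1 uses $p\ge1/2$ to drive an eigenvalue almost to zero, and we do not know whether standard runs can jam for $0<p<1/2$. Theorem 3.1 uses the Armijo inequality, and we do not know whether it holds with the limited minimization rule. Finally, for steep functions that are not spectral, we do not know whether conditions C2 and C3 can be dropped.
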